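\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\cE}{\mathcal E}
\newcommand{\ox}{\overline x}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title[Recovering the optimal allocation from sampled reactions]{Recovering the optimal allocation in communication networks from sampled user reactions: when the exponent $1/4$ cannot be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A network with $m$ links sets prices after observing the reactions of $T$ users, drawn at random from a population of size $N$. For utilities that are strongly concave with modulus of order $N$ and have bounded slope at zero, Rokhlin \cite{Rokhlin} proved error bounds of order $T^{-1/4}$, uniform in $N$. They rest on an estimate of the distance between the induced and the optimal transmission rates. We study how small any method can make this distance in the worst case. Our minimax lower bounds assume that each link may carry local traffic.

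For $T\ge m$ the minimax mean square distance is of order $(m/T)^{1/4}$ on every such network. The total misallocated traffic, in contrast, depends on the topology. Up to factors polynomial in $m$ and $\ln T$, its minimax value is $\max_A\min\{A/\sqrt T,1/A\}$, where $A$ runs over the norms of the inverses of square submatrices of the routing matrix. If routes have at most two links, this is $T^{-1/2}$ up to such factors. On a network with routes of at most three links the minimax value is $(m/T)^{1/4}$, up to a logarithm, for all $m\le T\le 4^{m-1}$.

\medskip
{\it Key words and phrases}: network utility maximization, minimax lower bound, stochastic gradient descent, routing matrix, ill-conditioned binary matrices

\section*{Introduction}

In the approach of Kelly, Maulloo and Tan \cite{Kelly}, link prices serve to make selfish users choose the socially optimal transmission rates. When the users are numerous, the prices have to be computed from a sample of their reactions. We ask how close to the optimal rates one can get in this way.

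A \emph{network} is a binary matrix $R$ with $m$ rows (links) and nonzero columns $R_r$ (available routes). An \emph{instance} on this network consists of a capacity vector $b$ with positive components and of $N$ users. User $i$ has a route $r(i)$ and a utility function $u_i$. Some routes may have no users. The optimal allocation $x^*$ solves
\begin{equation}\label{num}
u(x)=\sum_{i=1}^N u_i(x^i)\to\max,\qquad \sum_{i=1}^N R_{r(i)}x^i\le b,\quad x\in\mathbb R^N_+ .
\end{equation}
Facing the prices $\lambda\in\mathbb R^m_+$, user $i$ transmits at the rate $\ox^i(\lambda)$ that maximizes $u_i(x)-\langle R_{r(i)},\lambda\rangle x$ over $x\ge0$.

A \emph{method} knows $R$, $b$, $N$ and $T$, and may be randomized. At step $t=1,\dots,T$ it posts prices $\lambda_t$ and observes the route and the rate of a user $\xi_t$. The $\xi_t$ are independent and uniform on $\{1,\dots,N\}$. Finally it outputs prices $\widehat\lambda$. We consider the total misallocated traffic and its mean square counterpart,
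\[
\Delta_1(\lambda)=\sum_{i=1}^N|\ox^i(\lambda)-x^{*,i}|\ \le\ 
\Delta_2(\lambda)=\Bigl(N\sum_{i=1}^N(\ox^i(\lambda)-x^{*,i})^2\Bigr)^{1/2},
\]
and the minimax errors
\[
\cE_p(R,T)=\inf_{\text{methods}}\ \sup_{\text{instances}}\bigl(\E\Delta_p^p(\widehat\lambda)\bigr)^{1/p},\qquad p=1,2.
\]
The supremum is over all instances on $R$, with any $N$, whose utilities satisfy the conditions of \cite{Rokhlin} (Assumption \ref{as1} below).

Rokhlin \cite{Rokhlin} analyzed the averaged dual projected stochastic gradient method. Adapting an argument of \cite{Beck}, he showed in the proof of his Theorem 1 that
\begin{equation}\label{old}
\cE_1(R,T)\le\cE_2(R,T)\le C\sqrt m\,T^{-1/4}.
\end{equation}
He then bounded the link overloads and the utility loss by $\Delta_1$. These last two quantities can be made to decrease faster. The order $T^{-1/2}$, up to logarithms, was obtained in \cite{Vorontsova} for allocations averaged over time. For a single price vector it follows from the recursive regularization of Allen-Zhu \cite{AllenZhu}; see \cite{Foster} for refinements and for lower bounds on the gradient norm in general stochastic convex problems. So one may suspect that the exponent $1/4$ in \eqref{old} is also an artifact. We show that it is not, and identify the networks on which it can be improved. We know of no earlier lower bounds for $\cE_1$ or $\cE_2$.

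Suppose that all single-link routes are available. Theorem \ref{th1} states that
\[
\cE_2(R,T)\asymp (m/T)^{1/4},\qquad T\ge m,
\]
with absolute constants, whatever the other routes are. To describe $\cE_1$, let $A(M)$ be the largest absolute column sum of $M^{-1}$, and put
\begin{equation}\label{Phi}
\Phi(R,T)=\max_M\ \min\Bigl\{\frac{A(M)}{\sqrt T},\ \frac1{A(M)}\Bigr\},
\end{equation}
where $M$ runs over the nonsingular square submatrices of $R$. Theorem \ref{th2}, our main result, states that $\cE_1(R,T)$ equals $\Phi(R,T)$ up to factors polynomial in $m$ and $\ln T$, for every such network and every $T\ge2$. The upper bound is attained by a decentralized method that does not use $R$.

Formula \eqref{Phi} has a simple meaning. The load created on a link by price-insensitive local users is known only to within $T^{-1/2}$. If the links of $M$ are saturated, the other users must rearrange an amount $A/\sqrt T$ of traffic to make room for this load. That requires a price change of order $A^2/\sqrt T$. As prices are bounded, the rearrangement cannot exceed the order $1/A$. The two quantities meet at $T^{-1/4}$, when $A=T^{1/4}$. For the worst network, the exponent of $\cE_1$ falls from $1/2$ to $1/4$ as $m\ln m/\ln T$ grows from $0$ to $1/2$ (Theorem \ref{th3}). Routes of three links suffice for the exponent $1/4$ with $m$ of order $\ln T$, while routes of two links do not (Examples \ref{ex1} and \ref{ex2}).

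That inverses of submatrices control the sensitivity of linearly constrained problems is classical: see \cite{Hoffman,Stewart} and the survey \cite{Ekbatani}. Those results involve the largest inverse, which in \eqref{Phi} is decisive once $T\ge\max_M A(M)^4$. The new point in our upper bound is that a submatrix with $A(M)\gg T^{1/4}$ does little harm. We derive this from the representation of weighted least squares solutions as averages of basic solutions, due to Dikin and to Ben-Tal and Teboulle \cite{BenTal}. The lower bounds combine a new family of instances with Assouad's argument (see \cite{Tsybakov}). Binary matrices with very large inverses were studied in \cite{Graham,Alon}.

\emph{Notation.} Components of vectors carry upper indices, $e_j$ are the unit vectors, and $\|\cdot\|$ is the Euclidean norm. By $\|\cdot\|_1$ we denote the $\ell_1$ norm of a vector and the induced norm of a matrix, so that $A(M)=\|M^{-1}\|_1$. Submatrices are identified by their sets of rows and columns. We write $y^\pm=\max\{\pm y,0\}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

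\section{The main results}

The first assumption combines the two assumptions of \cite{Rokhlin} and is in force throughout.

\begin{assumption}\label{as1}
Each $u_i$ is of class $C^2$ in a neighborhood of $\mathbb R_+$, and
\[
u_i(0)=0,\qquad 0<u_i'(0)\le B,\qquad -u_i''\ge N\sigma\ \text{ on }\mathbb R_+ .
\]
\end{assumption}

We measure prices in units of $B$ and rates in units of $B/\sigma$, so that $B=\sigma=1$. In the original units all bounds on $\cE_p$ are multiplied by $B/\sigma$. The second assumption is the local traffic condition, familiar from \cite{Kang}. It is needed only for lower bounds, and is mentioned whenever it is used.

\begin{assumption}\label{as2}
The vectors $e_1,\dots,e_m$ are among the columns of $R$.
\end{assumption}

We can write $N\ox^i(\lambda)=d_i(\langle R_{r(i)},\lambda\rangle)$. By Assumption \ref{as1} the demand function $d_i$ is nonincreasing and $1$-Lipschitz, and $0\le d_i(y)\le(1-y)^+$. In particular, the total traffic never exceeds $1$. Let
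\[
q(\lambda)=\langle\lambda,b\rangle+\sum_{i=1}^N\max_{x\ge0}\bigl(u_i(x)-\langle R_{r(i)},\lambda\rangle x\bigr)
\]
be the dual function. We use the following facts from \cite[Section 1]{Rokhlin}. The function $q$ is convex, and $q'(\lambda)=b-\sum_iR_{r(i)}\ox^i(\lambda)$. It attains its minimum over $\mathbb R_+^m$, equal to $u(x^*)$, at a point $\lambda^*\in\Lambda=[0,1]^m$. Moreover, $x^*=\ox(\lambda^*)$ and
\begin{equation}\label{gap}
\Delta_2^2(\lambda)\le 2\bigl(q(\lambda)-q(\lambda^*)\bigr),\qquad\lambda\in\mathbb R^m_+ .
\end{equation}
Conversely, if $\ox(\lambda)$ is feasible and saturates all links with positive prices, then $\ox(\lambda)=x^*$.

Replacing $b^j$ by $\min\{b^j,1\}$ does not change $x^*$, so we assume that $b^j\le1$. Then the observed vector
\[
g_t=b-NR_{r(\xi_t)}\ox^{\xi_t}(\lambda_t)
\]
lies in $[-1,1]^m$, and its conditional mean given the past is $q'(\lambda_t)$.

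All our minimax lower bounds come from the following construction.

\begin{lemma}\label{lem1}
Let Assumption \ref{as2} hold. Let $M$ be a nonsingular binary matrix with at most $\ell$ ones in each column, and let $A=A(M)$. Suppose that $R$ has a block diagonal submatrix made of $n\le T$ copies of $M$. If
\[
0<w\le\frac12,\qquad 0<\varepsilon\le\min\Bigl\{\frac14\sqrt{\frac nT},\ \frac{w}{\ell A^2}\Bigr\},
\]
then
\begin{equation}\label{lb}
\cE_p(R,T)\ge w^{1/p}\,\frac{A\varepsilon}{64w},\qquad p=1,2.
\end{equation}
In particular,
\begin{equation}\label{lb1}
\cE_1(R,T)\ge\frac1{256}\min\Bigl\{A\sqrt{\frac nT},\ \frac1{\ell A}\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may assume that $w$ and $\varepsilon$ are rational. Choose a link $j_0$ of $M$ such that $f=M^{-1}e_{j_0}$ has $\|f\|_1=A$. Since $(Mf)^{j_0}=1$, we have $A\ge1$. Put $s^r=\operatorname{sign}f^r$ and $v^j=\langle s,M^{-1}e_j\rangle$. Then
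\begin{equation}\label{v}
M^\top v=s,\qquad |v^j|\le A,\qquad v^{j_0}=A .
\end{equation}
Let
\[
\tau=\frac{w}{(1-w)A^2}\le1,\qquad \theta=\frac{(1-w)A\varepsilon}{16w}\le\frac1{16\ell A}.
\]

\emph{The users.} An \emph{elastic} user has the utility $x-Nx^2/2$ and the demand $(1-y)^+$ at the route price $y$. To define the other users, take $\psi\in C^1(\mathbb R)$ with $0<\psi'\le1$, such that $\psi(y)=\tau y$ for $y\le1/4$ and $\psi'(y)=1$ for $y\ge1/2$. A \emph{local} user of level $\alpha\in\{1/4,1/2\}$ has the utility
\[
x\mapsto\int_0^x\psi^{-1}(\alpha-Nz)\,dz .
\]
It satisfies Assumption \ref{as1}, because $0<\alpha\le\psi(1)$ and $\psi'\le1$. The demand of this user is $\alpha-\tau y$ for $0\le y\le1/4$.

For $\omega\in\{-1,1\}^n$ we assign $N/n$ users to each block $k=1,\dots,n$. For each route $r$ of the block, a fraction $w|f^r|/A$ of them are elastic users of this route. The remaining fraction $1-w$ are local users, whose route consists of the link $j_0$ of the block alone. Among the local users, the share $(1+\omega^k\varepsilon)/2$ has level $1/2$, and the others have level $1/4$. We take $N$ so that all these groups have integer size. The elastic users do not depend on $\omega$.

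\emph{The optimal allocations.} Give link $j$ of block $k$ the price $1/(8\ell)+\omega^k\theta v^j$, and give price $0$ to all links outside the blocks. The prices within the blocks lie in $(0,1/(4\ell))$. So every user pays less than $1/4$ per unit and has a positive rate. By \eqref{v}, the part of the load vector of block $k$ that depends on $\omega$ equals
\[
\frac{\omega^k}n\Bigl(-\frac{\theta w}{A}Mf+(1-w)\Bigl(\frac\varepsilon8-\tau\theta A\Bigr)e_{j_0}\Bigr)
=\frac{\omega^k}n\Bigl(\frac{(1-w)\varepsilon}8-\frac{2\theta w}A\Bigr)e_{j_0}=0 .
\]
Thus the loads within the blocks do not depend on $\omega$, and we take them as capacities whenever they are positive. A link with zero load has no users, and we reset its price to $0$. All links with price $0$ get capacity $1$.

Now $b$ is the same for all $\omega$, the induced allocation is feasible, and the links with positive prices are saturated. Hence this allocation is optimal. For an elastic user $i$ of route $r$ in block $k$,
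\begin{equation}\label{rates}
Nx^{*,i}=\mathrm{const}_i-\omega^k\theta s^r,\qquad |s^r|=1 .
\end{equation}

\emph{Indistinguishability.} Reveal to the method the route and the whole utility function of each sampled user. This can only help it. Let $\mathsf P_\omega$ be the law of the sample. If $\omega$ and $\omega'$ differ only in coordinate $k$, the Kullback--Leibler divergence between $\mathsf P_\omega$ and $\mathsf P_{\omega'}$ is at most
\[
\frac Tn\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3T\varepsilon^2}n\le\frac3{16}.
\]
By Pinsker's inequality their total variation distance is less than $1/2$. For an elastic user $i$ of block $k$, the two values in \eqref{rates} differ by $2\theta$, so
\[
\E_\omega N|\ox^i(\widehat\lambda)-x^{*,i}|+\E_{\omega'}N|\ox^i(\widehat\lambda)-x^{*,i}|\ge\theta .
\]
Note that $\Delta_p^p=N^{-1}\sum_i(N|\ox^i-x^{*,i}|)^p$ and that there are $wN$ elastic users. Averaging over $\omega$ and using Jensen's inequality, we get
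\[
2^{-n}\sum_\omega\E_\omega\Delta_p^p(\widehat\lambda)\ge w(\theta/2)^p .
\]
As $\theta\ge A\varepsilon/(32w)$, this proves \eqref{lb}. For \eqref{lb1} take $w=1/2$ and $\varepsilon=\frac14\min\{\sqrt{n/T},1/(\ell A^2)\}$.
\end{proof}

The proof shows that these bounds persist if the sampled users disclose their utilities. They also persist if the method assigns rates to the elastic users directly, without prices.

To get the right dependence on $m$ in the upper bound, we replace the additive price updates of \cite{Rokhlin} by the unnormalized exponentiated gradient updates of \cite{Kivinen}. The gain comes from the fact that a user's payment is bounded independently of the route length.

\begin{lemma}\label{lem2}
Let $T\ge m$, $\eta=\frac12\sqrt{m/T}$ and
\begin{equation}\label{mult}
\lambda_1^j=1,\qquad\lambda_{t+1}^j=\lambda_t^j\exp(-\eta g_t^j),\qquad\overline\lambda_T=\frac1T\sum_{t=1}^T\lambda_t .
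\end{equation}
Then $\E q(\overline\lambda_T)-q(\lambda^*)\le5\sqrt{m/T}$.
\end{lemma}

\begin{proof}
Put $V_t=\sum_j\bigl(\lambda^{*,j}\ln(\lambda^{*,j}/\lambda_t^j)-\lambda^{*,j}+\lambda_t^j\bigr)\ge0$. Since $\lambda^*\in\Lambda$, we have $V_1\le m$. The inequality $e^{-z}\le1-z+z^2$, $|z|\le1$, gives
\[
V_{t+1}\le V_t-\eta\langle g_t,\lambda_t-\lambda^*\rangle+\eta^2\sum_j\lambda_t^j(g_t^j)^2 .
\]
Let $y$ be the price of the route of user $\xi_t$. We have $\langle\lambda_t,b\rangle\le q(\lambda_t)$, $yd_{\xi_t}(y)\le1/4$ and $q(\lambda^*)\le q(0)\le1/2$. Therefore
\[
\sum_j\lambda_t^j(g_t^j)^2\le\sum_j\lambda_t^j|g_t^j|\le\langle\lambda_t,b\rangle+yd_{\xi_t}(y)\le q(\lambda_t)-q(\lambda^*)+\frac34 .
\]
By the convexity of $q$,
\[
\E V_{t+1}\le\E V_t-\eta(1-\eta)\bigl(\E q(\lambda_t)-q(\lambda^*)\bigr)+\frac34\eta^2 .
\]
Sum over $t$, and use $\eta\le1/2$ and convexity once more. This bounds $\E q(\overline\lambda_T)-q(\lambda^*)$ by $2m/(\eta T)+3\eta/2\le5\sqrt{m/T}$.
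\end{proof}

\begin{theorem}\label{th1}
For every network satisfying Assumption \ref{as2} and every $T\ge m$,
\[
\frac1{128}\Bigl(\frac mT\Bigr)^{1/4}\le\cE_2(R,T)\le4\Bigl(\frac mT\Bigr)^{1/4}.
\]
The upper bound holds for all networks.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem2} and \eqref{gap}. For the lower bound apply \eqref{lb} to the identity submatrix of $R$, with $M=(1)$, $\ell=1$, $n=m$ and $w=\varepsilon=\frac14\sqrt{m/T}$.
\end{proof}

We turn to the misallocated traffic. Write $\delta=T^{-1/2}$ and $\Phi=\Phi(R,T)$. Since $R$ has the submatrix $(1)$, and a minimum does not exceed a geometric mean,
\begin{equation}\label{range}
T^{-1/2}\le\Phi\le T^{-1/4}.
\end{equation}
The next lemma is the key to the upper bound.

\begin{lemma}\label{lem3}
Let the matrix $Q$ consist of some rows of $R$. Let $W=\diag(w_r)$, where $w_r\ge0$ and $\sum_rw_r\le1$, and let $\Gamma=\diag(\gamma_j)$, where $\gamma_j\ge\delta$. Then
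\[
\bigl\|WQ^\top(QWQ^\top+\Gamma)^{-1}\bigr\|_1\le2m^2\Phi/\delta .
\]
\end{lemma}

\begin{proof}
Put $G=(Q,I)$, $\Omega=\diag(W,\Gamma)$ and $H=G\Omega G^\top=QWQ^\top+\Gamma$. To a square submatrix $M$ of $Q$ with rows $J$ and columns $S$ corresponds the maximal square submatrix $G_M$ of $G$ with the columns $Q_r$, $r\in S$, and $e_j$, $j\notin J$. We allow the empty $M$, with determinant $1$. This correspondence is a bijection, and $|\det G_M|=|\det M|$. By the Cauchy--Binet formula the numbers
\[
\pi(M)=\frac{(\det M)^2}{\det H}\prod_{r\in S}w_r\prod_{j\notin J}\gamma_j
\]
sum to $1$. Below, $\sum_M$ runs over the nonempty nonsingular $M$, and $M^{-1}$ is padded with zeros to the size of $Q^\top$.

We first check the formula of \cite{BenTal} in our setting:
\begin{equation}\label{avg}
WQ^\top H^{-1}=\sum_M\pi(M)M^{-1}.
\end{equation}
Fix $r$ and a vector $z$, and let $\widetilde G$ be $G$ with $z$ added to its column $Q_r$. Then $\widetilde G\Omega G^\top=H+w_rzQ_r^\top$, so
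\[
w_rQ_r^\top H^{-1}z=\frac{\det(\widetilde G\Omega G^\top)}{\det H}-1=\sum_M\pi(M)\,\frac{\det\widetilde G_M-\det G_M}{\det G_M}=\sum_M\pi(M)(M^{-1}z)^r .
\]
Here we used the Cauchy--Binet formula and then Cramer's rule. This proves \eqref{avg}.

Next we show that large inverses have small weight. For $j\in J$ and $r\in S$, let $M_{[j,r]}$ be $M$ without row $j$ and column $r$. Since $|(M^{-1})_{rj}|=|\det M_{[j,r]}/\det M|$,
\[
\gamma_j\,\pi(M)\,(M^{-1})_{rj}^2=w_r\,\pi(M_{[j,r]}).
\]
For fixed $j$ and $r$ the map $M\mapsto M_{[j,r]}$ is injective. Hence $\sum_M\pi(M)(M^{-1})_{rj}^2\le w_r/\delta$. By the Cauchy--Schwarz inequality, $A(M)^2\le m\sum_{r,j}(M^{-1})_{rj}^2$. Summing over $r$ and $j$, we obtain
\[
\sum_M\pi(M)A(M)^2\le m^2/\delta .
\]
By \eqref{Phi}, each $M$ satisfies $A(M)\le\Phi/\delta$ or $A(M)\le\Phi A(M)^2$. So the norm of \eqref{avg} is at most $\sum_M\pi(M)A(M)\le(1+m^2)\Phi/\delta$.
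\end{proof}

\begin{lemma}\label{lem4}
If $h\in\mathbb R^m$ and $\nu$ minimizes $q(\lambda)-\langle h,\lambda\rangle$ over $\Lambda$, then
\[
\Delta_1(\nu)\le2m^2\bigl(m+\|h\|_1/\delta\bigr)\Phi .
\]
\end{lemma}

\begin{proof}
Let $v=\nu-\lambda^*$; we may assume that $v\ne0$. Since $d_i$ is nonincreasing and $1$-Lipschitz,
\[
\ox^i(\nu)-x^{*,i}=-\beta_i\langle R_{r(i)},v\rangle\quad\text{for some }\beta_i\in[0,1/N].
\]
Put $w_r=\sum_{i:r(i)=r}\beta_i$ and $W=\diag(w_r)$. Then $\sum_rw_r\le1$ and
\[
\Delta_1(\nu)=\|WR^\top v\|_1,\qquad q'(\nu)-q'(\lambda^*)=RWR^\top v .
\]
Let $z=q'(\nu)-h$ and $z^*=q'(\lambda^*)$. The optimality conditions on a cube hold coordinatewise, so $z^jv^j\le0\le z^{*,j}v^j$ for each $j$.

Let $Q$ consist of the rows $j$ of $R$ with $v^j\ne0$, and restrict all vectors to these rows. This leaves $R^\top v=Q^\top v$ unchanged. With $\gamma_j=\delta+(z^{*,j}-z^j)/v^j\ge\delta$ we get
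\[
(QWQ^\top+\Gamma)v=(z+h-z^*)+\delta v+(z^*-z)=h+\delta v .
\]
It remains to apply Lemma \ref{lem3} and the bound $\|v\|_1\le m$.
\end{proof}

A point close to such a $\nu$, with small $h$, is produced by the recursive regularization of \cite{AllenZhu}. We include a proof of the version that we need.

\begin{lemma}\label{lem5}
For $T\ge2$ there is a method with output $\widehat\lambda\in\Lambda$, and there are random vectors $h$ and $\nu$, such that $\nu$ minimizes $q(\lambda)-\langle h,\lambda\rangle$ over $\Lambda$ and
\[
\E\bigl(\|h\|_1+\|\widehat\lambda-\nu\|_1\bigr)\le Cm\,T^{-1/2}\ln^{3/2}T .
\]
\end{lemma}

\begin{proof}
We use $k=\lceil\log_2T\rceil$ stages of $n=\lfloor T/k\rfloor\ge T/(2k)$ steps. Put $q_0=q$, $\widehat\lambda_0=0$ and $\mu_s=2^{s-k}$. At stage $s=1,\dots,k$ let
\[
q_s(\lambda)=q_{s-1}(\lambda)+\frac{\mu_s}2\|\lambda-\widehat\lambda_{s-1}\|^2=q(\lambda)+\frac\kappa2\|\lambda-a\|^2+\mathrm{const},
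\]
where $\kappa=\mu_1+\dots+\mu_s$, and $a\in\Lambda$ is a weighted average of $\widehat\lambda_0,\dots,\widehat\lambda_{s-1}$. Let $\nu_s$ minimize $q_s$ over $\Lambda$, and let $\Pi_\Lambda$ be the projection onto $\Lambda$. Counting time within the stage, set
\begin{equation}\label{rr}
\lambda_1=a,\qquad\lambda_{t+1}=\Pi_\Lambda\Bigl(\lambda_t-\frac{g_t+\kappa(\lambda_t-a)}{\kappa t}\Bigr),\qquad\widehat\lambda_s=\lambda_{n+1}.
\end{equation}
We have $\|\lambda_{t+1}-a\|\le(1-1/t)\|\lambda_t-a\|+\sqrt m/(\kappa t)$. So $\kappa\|\lambda_t-a\|\le\sqrt m$, and the numerator in \eqref{rr} has norm at most $2\sqrt m$. As $q_s$ is $\kappa$-strongly convex,
\[
\E\|\lambda_{t+1}-\nu_s\|^2\le\Bigl(1-\frac2t\Bigr)\E\|\lambda_t-\nu_s\|^2+\frac{4m}{\kappa^2t^2}.
\]
By induction, $\E\|\lambda_{t+1}-\nu_s\|^2\le4m/(\kappa^2t)$. Hence
\[
\E\|\widehat\lambda_s-\nu_s\|\le\rho/\mu_s,\qquad\rho=2\sqrt{m/n}.
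\]

The proximal map of $q_s/\mu_{s+1}$ on $\Lambda$ is nonexpansive. It fixes $\nu_s$ and sends $\widehat\lambda_s$ to $\nu_{s+1}$. Thus $\|\nu_{s+1}-\nu_s\|\le\|\widehat\lambda_s-\nu_s\|$. Summing a geometric series, we get $\E\|\widehat\lambda_s-\nu_k\|\le3\rho/\mu_s$ for $1\le s\le k$.

Take $\widehat\lambda=\widehat\lambda_k$, $\nu=\nu_k$ and $h=\sum_{s=1}^k\mu_s(\widehat\lambda_{s-1}-\nu)$. Then $q'(\nu)-h=q_k'(\nu)$, so $\nu$ has the required minimizing property. Finally,
\[
\E\|\widehat\lambda-\nu\|\le\rho,\qquad\E\|h\|\le\mu_1\sqrt m+6k\rho,\qquad\mu_1\le2/T,
\]
and $\|\cdot\|_1\le\sqrt m\,\|\cdot\|$.
\end{proof}

\begin{theorem}\label{th2}
Let the network satisfy Assumption \ref{as2}, and let each route contain at most $\ell$ links. Then for every $T\ge2$,
\[
\frac{\Phi(R,T)}{256\,\ell}\le\cE_1(R,T)\le Cm^3(\ln T)^{3/2}\,\Phi(R,T).
\]
The upper bound holds for all networks.
\end{theorem}

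\begin{proof}
The lower bound is \eqref{lb1} with $n=1$ and with $M$ attaining the maximum in \eqref{Phi}. For the upper bound we use the method of Lemma \ref{lem5}. The Lipschitz property of the demands gives
\begin{equation}\label{lip}
\|\ox(\widehat\lambda)-\ox(\nu)\|_1\le\|\widehat\lambda-\nu\|_1 .
\end{equation}
So $\Delta_1(\widehat\lambda)\le\Delta_1(\nu)+\|\widehat\lambda-\nu\|_1$. Now apply Lemmas \ref{lem4} and \ref{lem5} and the first inequality in \eqref{range}.
\end{proof}

The updates \eqref{mult} and \eqref{rr} are coordinatewise: each link uses only the sampled traffic that crosses it.

The method \eqref{rr} also has expected overloads and utility loss of order at most $mT^{-1/2}\ln^{3/2}T$, on every network. Indeed, at the prices $\nu$, either $\nu^j=1$ and link $j$ carries no traffic, or the $j$-th component of $q'(\nu)$ is at least $h^j$. Furthermore,
\[
u(x^*)-u(\ox(\nu))\le q(\nu)-u(\ox(\nu))=\langle\nu,q'(\nu)\rangle\le\langle\nu,h\rangle\le\|h\|_1 .
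\]
Passing from $\nu$ to $\widehat\lambda$ changes each load and the utility by at most the right side of \eqref{lip}. So an allocation can be nearly feasible and nearly optimal in value long before it can be close to $x^*$.

For a fixed network, $\Phi$ is eventually proportional to $T^{-1/2}$. The last theorem shows how many links are needed to spoil this rate.

\begin{theorem}\label{th3}
Let $T\to\infty$, and let $m=m(T)$ satisfy $m\ln m/\ln T\to a\in[0,\infty)$. Then
\[
\sup_R\cE_1(R,T)=T^{-\max\{(1-a)/2,\ 1/4\}+o(1)},
\]
where the supremum is over all networks with $m$ links.
\end{theorem}

\begin{proof}
Note that $m=T^{o(1)}$. By Cramer's rule and Hadamard's inequality, $A(M)\le m^{m/2+1}=T^{a/2+o(1)}$ for every $M$. Together with \eqref{range} and Theorem \ref{th2}, this gives the upper bound.

For $a=0$ the lower bound follows from \eqref{lb1} with $M=(1)$. Let $a>0$ and $a'=\min\{a,1/2\}$. Alon and V\~u \cite{Alon} proved that the largest absolute value of an entry of the inverse of a nonsingular binary $k\times k$ matrix is $k^{(1/2+o(1))k}$. Choose $k\le m$ with $k\ln k/\ln T\to a'$. Then there is a binary $k\times k$ matrix $M$ with $A(M)=T^{a'/2+o(1)}$. Let $R$ consist of the columns of $M$, padded with zeros, and of $e_1,\dots,e_m$. Since $a'\le1/2$, inequality \eqref{lb1} with $n=1$ and $\ell=m$ gives $\cE_1(R,T)\ge T^{-(1-a')/2+o(1)}$.
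\end{proof}

\section{Examples}

\begin{example}\label{ex1}
Suppose that each route has at most two links. Let $M$ be a nonsingular submatrix of $R$, and let $v$ be row $r$ of $M^{-1}$, so that $M^\top v=e_r$. All equations of this system except the $r$-th have the form $v^i=0$ or $v^i=-v^j$. Their solution space is one-dimensional, and it splits over the connected components of the graph formed by the pairs $\{i,j\}$. So $v$ is supported on one component, where $|v^j|$ is constant. By the $r$-th equation this constant is $1$ or $1/2$. Hence $A(M)\le m$, and Theorem \ref{th2} gives
\[
\cE_1(R,T)\le Cm^4\,T^{-1/2}\ln^{3/2}T,\qquad T\ge2 .
\]
The same holds if $R$ is totally unimodular, for instance if the routes are segments of a line. Under Assumption \ref{as2}, the exponent $1/2$ is optimal by Theorem \ref{th2} and \eqref{range}.
\end{example}

\begin{example}\label{ex2}
Let $R$ consist of the single-link routes and of the routes
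\begin{equation}\label{chain}
\{j,j+1,j+3\}\cap\{1,\dots,m\},\qquad j=1,\dots,m .
\end{equation}
We claim that for $m\le T\le4^{m-1}$,
\begin{equation}\label{three}
c\Bigl(\frac m{T\ln(2T/m)}\Bigr)^{1/4}\le\cE_1(R,T)\le4\Bigl(\frac mT\Bigr)^{1/4}.
\end{equation}
In particular, $m=\lceil\log_4T\rceil+1$ links force the misallocation $cT^{-1/4}$ on every method.

The upper bound follows from Theorem \ref{th1}. For the lower bound, let $M_k$ be formed by $k$ consecutive links and by the routes \eqref{chain} that start at them. This is a lower triangular Toeplitz matrix, and so is its inverse. The first column of the inverse has the entries $(-1)^{j-1}a_j$, where $a_j=0$ for $j\le0$, $a_1=1$, and $a_j=a_{j-1}+a_{j-3}$ for $j\ge2$. Therefore $A_k:=A(M_k)=a_1+\dots+a_k$. We have $A_1=1$, $A_2=2$, $A_3=3$ and $A_k=1+A_{k-1}+A_{k-3}$ for $k\ge4$. By induction, and because $a_{k+1}\le A_k$,
\[
A_k\ge2^{(k-1)/2},\qquad A_{k+1}\le2A_k .
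\]
Leaving three links between consecutive blocks, we find in $R$ a block diagonal submatrix with $n_k=\lfloor(m+3)/(k+3)\rfloor$ copies of $M_k$. For $k\le m$ we have $m/(2k+6)\le n_k\le m$.

Let $k$ be the least index with $n_kA_k^4\ge T$. It exists and is at most $m$, since $A_m^4\ge4^{m-1}$. Then \eqref{lb1} with $\ell=3$ gives $\cE_1(R,T)\ge1/(768A_k)$. If $k=1$, this proves \eqref{three}. Otherwise
\[
4^{k-2}\le A_{k-1}^4<\frac T{n_{k-1}}\le\frac{(2k+4)T}m .
\]
It follows that $k\le C\ln(2T/m)$, and then $A_k^4\le16A_{k-1}^4\le C(T/m)\ln(2T/m)$. This proves \eqref{three}.
\end{example}

\begin{example}\label{ex3}
The method of \cite{Rokhlin} does not attain the faster rate of Example \ref{ex1}, even on one link with quadratic utilities. The cause is a bias of averaged iterates at a kink of the gradient; see \cite{Zhang,ROOT} for this effect in other settings.

Let $m=1$, $b=1/4$ and $u_i(x)=a_ix-Nx^2/2$, with $a_i=1/2$ for half of the users and $a_i=1$ for the rest. Then $\lambda^*=1/2$ and
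\[
\varphi(y):=q'(1/2+y)=\tfrac34y-\tfrac14|y|,\qquad|y|\le1/2 .
\]
The method is $\lambda_{t+1}=\Pi_{[0,1]}(\lambda_t-\eta_tg_t)$ with $\eta_t=K/\sqrt t$, and its output is the average $\overline\lambda_T$. We take $\lambda_1=0$ and $0<K\le1$, which covers the choice made in \cite{Rokhlin}. Constants may now depend on $K$.

Each map $\lambda\mapsto\lambda-\eta_t(1/4-(a_i-\lambda)^+)$ is nondecreasing and preserves $[0,3/4]$. So the projection never acts, and $y_t=\lambda_t-1/2$ satisfies
\begin{equation}\label{rec}
y_{t+1}=y_t-\eta_t\bigl(\varphi(y_t)+\zeta_t\bigr),
\end{equation}
where the $\zeta_t$ are martingale differences with $1/8\le|\zeta_t|\le1/4$. Dividing \eqref{rec} by $\eta_t$ and summing by parts, we get
\begin{equation}\label{small}
\E\Bigl|\frac1T\sum_{t=1}^T\varphi(y_t)\Bigr|\le CT^{-1/2}.
\end{equation}

Let $n=\lceil\sqrt T\rceil$, $T/2\le s\le T-n$ and $Z=\sum_{t=s}^{s+n-1}\eta_t\zeta_t$. Then $\E Z^2\ge cT^{-1/2}$, and $\E Z^4\le CT^{-1}$ by Burkholder's inequality. H\"older's inequality and \eqref{rec} give
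\[
cT^{-1/4}\le\E|Z|\le\E|y_s|+\E|y_{s+n}|+\sqrt{2/T}\sum_{t=s}^{s+n-1}\E|y_t| .
\]
Summing over $s$, we find that $T^{-1}\sum_{t\le T}\E|y_t|\ge cT^{-1/4}$ for large $T$. Now
\[
y:=\overline\lambda_T-\frac12=\frac1{3T}\sum_{t=1}^T|y_t|+\frac4{3T}\sum_{t=1}^T\varphi(y_t).
\]
By \eqref{small}, $\E y^+\ge cT^{-1/4}$ and $\E y^-\le CT^{-1/2}$. The utility loss $u(x^*)-u(\ox(\overline\lambda_T))$ equals $(y+y^2)/4$ for $y\ge0$ and $(y+y^2)/2$ for $y<0$. Also $\Delta_1(\overline\lambda_T)\ge|y|/2$. Hence, on this fixed instance and for all large $T$,
\[
u(x^*)-\E u(\ox(\overline\lambda_T))\ge cT^{-1/4},\qquad\E\Delta_1(\overline\lambda_T)\ge cT^{-1/4}.
\]
So the order of the utility bound in \cite[Theorem 1]{Rokhlin} is exact for the method studied there.
\end{example}

\section{Conclusion}

On networks with local traffic and for the utility class of \cite{Rokhlin}, a number of reactions of order $m/\varepsilon^4$ is necessary and sufficient to recover the optimal rates to a small mean square distance $\varepsilon$. Thus \eqref{old} can be improved in $m$, but its bound on $\cE_2$ cannot be improved in $T$. For the total misallocated traffic the attainable accuracy is governed by \eqref{Phi}. Up to factors polynomial in $m$ and $\ln T$, it is $T^{-1/4}$ exactly when the routing matrix has a submatrix whose inverse has norm about $T^{1/4}$.

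We have not determined the best powers of $m$ and $\ln T$ in Theorem \ref{th2}, or whether the logarithm in \eqref{three} is needed. The instances of Lemma \ref{lem1} depend on $T$ and contain non-quadratic utilities, so our minimax lower bounds do not cover purely quadratic populations.

\begin{thebibliography}{99}

\bibitem{AllenZhu} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In \emph{Advances in Neural Information Processing Systems} 31, 2018.

\bibitem{Alon} N.~Alon and V.\,H.~V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A}, 79:133--160, 1997.

\bibitem{Beck} A.~Beck, A.~Nedi\'c, A.~Ozdaglar, and M.~Teboulle. An $O(1/k)$ gradient method for network resource allocation problems. \emph{IEEE Trans. Control Netw. Syst.}, 1(1):64--73, 2014.

\bibitem{BenTal} A.~Ben-Tal and M.~Teboulle. A geometric property of the least squares solution of linear equations. \emph{Linear Algebra Appl.}, 139:165--170, 1990.

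\bibitem{Ekbatani} F.~Ekbatani, B.~Natura, and L.\,A.~V\'egh. Circuit imbalance measures and linear programming. In \emph{Surveys in Combinatorics 2022}. Cambridge University Press, 2022.

\bibitem{ROOT} Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize. Preprint, arXiv:2407.10955, 2024.

\bibitem{Foster} D.\,J.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{Conference on Learning Theory}, 2019.

\bibitem{Graham} R.\,L.~Graham and N.\,J.\,A.~Sloane. Anti-Hadamard matrices. \emph{Linear Algebra Appl.}, 62:113--137, 1984.

\bibitem{Hoffman} A.\,J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{Kang} W.\,N.~Kang, F.\,P.~Kelly, N.\,H.~Lee, and R.\,J.~Williams. State space collapse and diffusion approximation for a network operating under a fair bandwidth sharing policy. \emph{Ann. Appl. Probab.}, 19:1719--1780, 2009.

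\bibitem{Kelly} F.\,P.~Kelly, A.\,K.~Maulloo, and D.\,K.\,H.~Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{J. Oper. Res. Soc.}, 49:237--252, 1998.

\bibitem{Kivinen} J.~Kivinen and M.\,K.~Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.}, 132:1--63, 1997.

\bibitem{Rokhlin} D.\,B.~Rokhlin. Resource allocation in communication networks with large number of users: the stochastic gradient descent method. Preprint, arXiv:1905.04382, 2019.

\bibitem{Stewart} G.\,W.~Stewart. On scaled projections and pseudoinverses. \emph{Linear Algebra Appl.}, 112:189--193, 1989.

\bibitem{Tsybakov} A.\,B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Vorontsova} E.\,A.~Vorontsova, A.\,V.~Gasnikov, P.\,E.~Dvurechensky, A.\,S.~Ivanova, and D.\,A.~Pasechnyuk. Numerical methods for the resource allocation problem in a computer network (in Russian). arXiv:1909.13321.

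\bibitem{Zhang} Y.~Zhang, D.~Huo, Y.~Chen, and Q.~Xie. Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. In \emph{ACM SIGMETRICS}, 2024.

\end{thebibliography}
\end{document}
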